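# On Neural Collapse in Transfer Learning from Arbitrarily Selected Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, György and Hutter explained few-shot transfer by arguing that neural collapse carries over from the pretraining classes to unseen ones. Their analysis and its later refinements treat the source classes as independent draws from the target distribution. We remove this assumption. The source classes may have any joint law, and this law enters the bound only through the probability of missing a fixed set of target classes. If the source hits fixed sets as reliably as $T$ independent draws, then collapse generalizes up to an error $\tilde O(q^3R^2/T)$, simultaneously for all ReLU networks of depth $q$. Here $R$ is the norm of the network divided by the separation observed on the source. The bound involves no width or dimension and assumes no separation of the unseen classes. Lower bounds show that the hitting requirement is necessary, and that for linear feature maps the rate is exact, including its logarithmic factor.

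## 1 Introduction

A classifier trained on many classes often has penultimate-layer features from which new classes can be learned with a handful of examples. Galanti et al. (2022a) linked this to neural collapse (Papyan et al., 2020), the tendency of the features of each training class to gather around their mean. They measure collapse by the class-distance normalized variance (CDNV). Their main result, Proposition 2, bounds the expected CDNV of two new classes by its average over the $l$ source classes, plus a remainder of order $1/\sqrt l$.

That remainder depends on the smallest distance between the means of any two possible classes under any candidate feature map. Galanti et al. (2022b; 2023) avoided this quantity by bounding the few-shot error in place of the CDNV.

All these arguments rest on independent sampling of the source classes from the target distribution. Actual class lists are crawled from taxonomies, assembled from several domains, or extended in response to the mistakes of earlier models. Their joint law can be far from a product measure, and the symmetrization step behind the existing bounds is then unavailable. We ask which property of the source is really needed.

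**Contributions.** We show that the source only has to be unlikely to miss any *fixed* set of classes with substantial target mass. Theorem 1 holds for every source law and every target distribution. It bounds the whole distribution of the CDNV on new classes by its counterpart on the source, with a leading coefficient arbitrarily close to one. It covers distribution shift, adaptive selection, sampling of distinct classes, and random walks on a class graph.

Even for independent classes, the resulting bounds on the expected CDNV and the few-shot error decay as $1/l$, where the bounds cited above decay as $1/\sqrt l$. Theorem 2 and Proposition 2 give lower bounds. The main technical tool is a data-independent sketch of a deep ReLU network whose length is nearly quadratic in the inverse accuracy and polynomial in the depth.

Section 2 describes the model and Section 3 recalls the earlier bounds. Section 4 states and discusses the results, and Section 5 concludes. All proofs are in the appendix.

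### 1.1 Other Related Work

Munn et al. (2024) control collapse through geometric complexity. Luthra et al. (2026) bound the few-shot error of a fixed feature map by a directional CDNV of the target classes. Yoo et al. (2026) study unseen classes for a two-layer network after one gradient step. The classical treatment of dependent data uses $\beta$-mixing to return to independent blocks (Yu, 1994). We assume no mixing.

Several of our ingredients have precedents. Directionwise error estimates, unbiased rounding and amplification by medians are used as in Daniely and Granot (2019), who compress networks with smooth activations. We handle the ReLU with the telescoping idea of multilevel Monte Carlo (Giles, 2008). Replacing a function class by a random finite family appears in Arriaga and Vempala (1999) and Beimel et al. (2013). Lemma 1 extends a comparison known for sub-Poisson point processes (Błaszczyszyn and Yogeshwaran, 2015).

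## 2 Problem Setup

Classes are points of a standard Borel space $\mathcal C$. Class $c$ has a class-conditional distribution $P_c$, measurable in $c$ and supported in the ball of radius $B$ in $\mathbb R^d$. Target classes are drawn independently from a distribution $Q$ on $\mathcal C$. The source is the set $S=\{c_1,\dots,c_l\}$, where $l\ge2$ and **the joint law of $(c_1,\dots,c_l)$ is arbitrary**.

For $T>0$, define the *coverage deficit*

$$\kappa(T)=\sup_{A}\big\{T\,Q(A)+\log\Pr[S\cap A=\emptyset]\big\},$$

with the supremum over measurable $A\subset\mathcal C$. It is the smallest $\kappa$ such that every set $A$ is missed with probability at most $e^{\kappa-TQ(A)}$. Always $0\le\kappa(T)\le T$. We regard $T$ as an effective number of source classes when $\kappa(T)$ is small.

Averages over pairs of source classes are weighted:

$$\operatorname{Avg}^T_S[u]=\sum_{a\ne b\in S}w_aw_b\,u(a,b),\qquad w_a=\frac1T+Q(\{a\}).$$

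If $Q$ has no atoms and $|S|=l$, this is $l(l-1)/T^2$ times the ordinary average.

Distinct classes may share a class-conditional distribution. Hence the i.i.d. model of Galanti et al. (2023) can be made atomless by attaching an independent uniform tag to each class. It is then the case $T=l$, $\kappa(T)=0$.

A feature map is a network

$$f(x)=W^q\sigma(W^{q-1}\cdots\sigma(W^1x))\in\mathbb R^p,$$

where $\sigma$ is the ReLU and the matrices are nonzero. The depth $q$ is fixed, while the widths and $p$ are arbitrary. Following Golowich et al. (2018) and Galanti et al. (2023), we measure its size by

$$M(f)=B\prod_{j=1}^q\|W^j\|_F .$$

**Notation.** We write $\mu_f(c)=\mathbb E_{P_c}f(x)$ and $\operatorname{Var}_f(c)=\mathbb E_{P_c}\|f(x)-\mu_f(c)\|^2$. A finite dataset is identified with its empirical distribution. The letter $C$ denotes universal constants that may change between occurrences, and $x_+=\max\{x,0\}$.

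## 3 Neural Collapse

For two classes, let

$$s_f(c,c')=\sqrt{\tfrac12\big(\operatorname{Var}_f(c)+\operatorname{Var}_f(c')\big)},\qquad \Delta_f(c,c')=\|\mu_f(c)-\mu_f(c')\| .$$

The CDNV and its version with margin $\gamma>0$ are

$$V_f=\frac{s_f^2}{\Delta_f^2},\qquad V_f^\gamma=\frac{(s_f+\gamma)^2}{(\Delta_f-\gamma)_+^2}.$$

A ratio with zero denominator is infinite.

Proposition 2 of Galanti et al. (2022a) concerns a finite family $\mathcal F^*$ with $\Delta(\mathcal F^*)=\inf_{f\in\mathcal F^*}\inf_{c\ne c'}\Delta_f(c,c')>0$. The source consists of $l$ draws from $Q$ conditioned to be distinct. For networks, the stated remainder is of order $p/\sqrt l$, multiplied by norm factors and up to three powers of $1/\Delta(\mathcal F^*)$.

Let $\mathcal L_Q(f)$ be the expected error of the nearest empirical class-mean classifier on $k$ target classes with $n$ examples each, with ties counted as errors. Suppose that the source classes are i.i.d. from $Q$, that each has a dataset $\tilde S_a$ of size $m\ge n^2$, and that the empirical class means are at least $\Lambda$ apart. Up to constants, logarithms and confidence terms, Theorem 1 of Galanti et al. (2023) gives

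$$\mathcal L_Q(f)\lesssim k\operatorname{Avg}_{a\ne b}V_f(\tilde S_a,\tilde S_b)+\frac{k\sqrt q\,M(f)}{\Lambda}\Big(\frac{n^2}{\sqrt m}+\frac1{\sqrt l}\Big).\tag{1}$$

## 4 Neural Collapse on Unseen Classes

### 4.1 Coverage of the Target Classes

The deficit involves one set at a time and no networks, so it is often easy to bound.

**Proposition 1.**

*(a) Adaptive selection. If the conditional law of each $c_i$ given the past is at least $\alpha Q$, then $\kappa(\alpha l)=0$.*

*(b) Distribution shift. If the $c_i$ are independent with laws $D_i$, then $\kappa(T)\le\sup_A\{TQ(A)-\sum_iD_i(A)\}$. If all $D_i=D$ and $Q\ll D$, this is at most $\frac{T^2}{4l}\mathbb E_D[(dQ/dD)^2]$.*

*(c) Distinct classes. Let $\mathcal C$ be finite, with all masses at most $\pi$, and let the source be $l$ draws from $Q$ conditioned to be distinct. Then $\kappa(T)=0$ for $T=\pi^{-1}\log(1+l\pi)$. If $Q$ is uniform, then $\kappa(l)=0$.*

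*(d) Random walks. Let $(c_i)$ be a stationary Markov chain with invariant law $Q$. If its transition operator has norm at most $1-\alpha$ on the mean-zero functions in $L^2(Q)$, then $\kappa(\alpha l)=0$.*

*(e) Hitting at one scale. If every set of mass at least $\epsilon$ is missed with probability at most $e^{-T}$, then $\kappa(T)\le\epsilon T$.*

The proof is in Appendix A. Part (d) is the classical hitting property of expander walks (Ajtai et al., 1987). It depends on neither a mixing time nor the number of classes.

### 4.2 Coverage Suffices for Generalization to New Classes

We now state the main result. It is proved in Appendices B and C.

**Theorem 1.** *Fix any source law, any $Q$, and $T\ge1$, $\eta\in(0,1]$, $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, the following holds for every network $f$ of depth $q$, every $R\ge1$ and every $t\ge0$. With $\gamma=M(f)/R$,*

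$$\Pr_{c,c'\sim Q}\big[c\ne c',\ V_f(c,c')>t\big]\le(1+\eta)\operatorname{Avg}_S^T\Big[\mathbb I\big[(1+\eta)V_f^\gamma>t\big]\Big]+\varepsilon(R),$$

*where*

$$\varepsilon(R)=C\,\frac{q^3R^2\log^2(2qR)\log(l+T)}{\eta^3\,T}+C\,\frac{\kappa(T)+\log(1/\delta)}{\eta\,T}.$$

*For $q=1$, the factor $\log^2(2qR)$ can be omitted.*

The first term is a weighted count of the source pairs that have not collapsed. The remainder has one part for the network and one for the selection of classes, and the two parts add. The network and the margin may be chosen after seeing the source. Nothing is assumed about distances between unseen classes.

For example, suppose that every source pair has $V_f\le1/16$ and $\Delta_f\ge\Lambda$, and let $R\ge\max\{1,M(f)/\Lambda\}$. Apply the theorem with $4R$ in place of $R$ and $\eta=t=1$. Then $\gamma\le\Lambda/4$, so $V_f^\gamma\le4/9$ on the source and the first term vanishes:

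$$\Pr[c\ne c',\ V_f(c,c')>1]\le C\,\frac{q^3R^2\log^2(2qR)\log(l+T)+\kappa(T)+\log(1/\delta)}{T}.\tag{2}$$

The proof also applies to an arbitrary finite family $\mathcal F^*$ of maps into $\mathbb R^p$ with $\|f(x)\|\le M$. One then takes $\gamma=M/R$ and replaces the first numerator in $\varepsilon(R)$ by $\log|\mathcal F^*|+\log(2R)\log(l+T)$.

### 4.3 Expected CDNV and Few-Shot Error

Integrating over $t$ gives a bound on the expected CDNV. For $\rho>0$ and $v\ge1$, put $\bar V_f=\min\{V_f,v\}$ on pairs with $\Delta_f\ge\rho$, and $\bar V_f=v$ on all other pairs. Write

$$\Gamma(R)=q^3R^2\log^4(l+T)+\kappa(T)+\log(1/\delta).$$

**Corollary 1.** *In the setting of Theorem 1, with probability at least $1-\delta$, for all $f$, $\rho>0$ and $v\ge1$,*

$$\mathbb E_{c,c'\sim Q}\big[\mathbb I[c\ne c']\min\{V_f(c,c'),v\}\big]\le(1+\eta)\operatorname{Avg}_S^T[\bar V_f]+\frac{Cv\,\Gamma(R)}{\eta^5\,T},$$

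*where $R=\max\{1,M(f)/\rho\}$.*

Under the hypothesis of Galanti et al. (2022a), take $\rho=\Delta(\mathcal F^*)$ and $v=\max\{1,\sup_c\operatorname{Var}_f(c)/\rho^2\}$. The truncation then has no effect on either side. For fixed $\eta$, the remainder decays as $1/T$ and does not involve $p$. Without that hypothesis, one may take $\rho$ to be the separation of the trained network on the source.

The next result needs only finite datasets from the source classes.

**Corollary 2.** *Let $Q$ be atomless, $T\ge1$ and $1\le n<m$. Given $S$, draw independent datasets $\tilde S_a\sim P_a^m$ for $a\in S$. With probability at least $1-\delta$, for every $f$ and $\Lambda>0$ such that the empirical class means are at least $\Lambda$ apart,*

$$\mathcal L_Q(f)\le40(k-1)\operatorname{Avg}_S^T\big[V_f(\tilde S_a,\tilde S_b)\big]+\frac{C(k-1)\Gamma(R)}{T},$$

*where $R=\max\{1,M(f)/\Lambda\}$.*

For independent classes, this removes the term $n^2/\sqrt m$ from (1) and relaxes $m\ge n^2$ to $m>n$. It also replaces $\sqrt qR/\sqrt l$ by $q^3R^2/l$, which is smaller once $l\gtrsim q^5R^2$, up to logarithms. Unlike (1), it remains valid for dependent and shifted sources. Both corollaries are proved in Appendix D.

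### 4.4 Lower Bounds

We first show that the complexity term in (2) is needed.

**Theorem 2.** *There are universal constants $c_0,C_0>0$ with the following property. Let $1\le T\le l/2$, $C_0\log l\le R^2\le l$ and $\zeta>0$. There are class-conditional distributions, an atomless $Q$ and a source with $\kappa(T)\le1$ such that, with probability at least $1/2$, some linear map $f$ with $M(f)\le R$ satisfies $\Delta_f\ge1$ and $V_f\le\zeta$ on all source pairs, while*

$$\Pr_{c,c'\sim Q}[V_f(c,c')>1]\ge c_0\min\Big\{1,\frac{R^2\log(el/R^2)}{T}\Big\}.$$

Consider linear maps, $\kappa(T)\le1$, a fixed $\delta<1/2$, and the range $T\le l/2$, $C_0\log l\le R^2\le\sqrt l$. Theorems 1 and 2 then determine the worst-case value of the left side of (2) up to a constant. It is $\min\{1,R^2\log(l)/T\}$.

The coverage term is needed for each individual source law, and not only in the worst case.

**Proposition 2.** *Let $2\le|\mathcal C|<\infty$ and $A\subset\mathcal C$. There are class-conditional distributions and a linear map $f$ with $M(f)\le C\sqrt{\log|\mathcal C|}$ such that, for all $c\ne c'$, we have $\Delta_f(c,c')\ge1$ and*

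$$V_f(c,c')=0\ \text{ if }c,c'\notin A,\qquad V_f(c,c')\ge2\ \text{ if }c\in A.$$

Whenever the source misses $A$, it is perfectly collapsed, although collapse fails for every class in $A$. If $A$ attains the supremum defining $\kappa(T)$ and is missed with probability $\delta$, its mass is exactly $(\kappa(T)+\log(1/\delta))/T$.

Appendix E proves both results and gives two further examples. The first shows that the atom weights in $\operatorname{Avg}^T_S$ cannot be dropped. It also shows that Proposition 2 of Galanti et al. (2022a), read with its stated conditioning on distinct classes, needs a restriction on heavy atoms. The second shows that their Rademacher term cannot be retained under coverage alone.

## 5 Conclusions

Neural collapse generalizes to new classes whenever the source reliably hits each fixed large set of target classes. Independence, equality of the source and target distributions, and a uniform separation of all classes are unnecessary.

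Some questions remain open. Our lower bound uses linear maps, so it does not decide whether the factor $q^3\log^2(2qR)$ is needed. We have not optimized the powers of $\eta$, and the factor $k-1$ in Corollary 2 comes from a union bound. As with (1), the bounds are informative only when the norm of the network is small relative to the effective number of classes.

## A Proof of Proposition 1

Fix a measurable set $A$.

(a) Successive conditioning bounds the probability of missing $A$ by $(1-\alpha Q(A))^l\le e^{-\alpha lQ(A)}$.

(b) The probability of missing $A$ is at most $\exp(-\sum_iD_i(A))$. For the second claim, apply $(x-l)_+\le x^2/(4l)$ to $x=T\,dQ/dD$ and integrate against $D$.

(c) The probability of an $l$-element set is proportional to the product of its masses. Process the elements of $A$ in order. Given that the earlier ones are missed, the next element $a$ is missed with probability

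$$\frac{e_l}{e_l+Q(\{a\})e_{l-1}}.$$

Here $e_j$ is the $j$th elementary symmetric polynomial in the masses that remain after deleting $a$ and the earlier elements. Since $le_l\le e_1e_{l-1}\le e_{l-1}$, the ratio is at most $(1+lQ(\{a\}))^{-1}$. By concavity of the logarithm, this is at most $e^{-TQ(\{a\})}$. Multiply over $a\in A$.

For uniform $Q$, each draw without replacement lands in $A$ with probability at least $Q(A)$, given that the earlier draws did not. This gives $\kappa(l)=0$.

(d) Let $\mathsf P$ be the transition operator and let $\Pi$ be multiplication by $\mathbb I_{A^c}$. For unit vectors $u,u'\in L^2(Q)$ supported on $A^c$, Cauchy–Schwarz gives

$$\begin{aligned}|\langle u,\mathsf Pu'\rangle|&\le|\mathbb Eu\,\mathbb Eu'|+(1-\alpha)\sqrt{1-(\mathbb Eu)^2}\sqrt{1-(\mathbb Eu')^2}\\&\le\alpha|\mathbb Eu\,\mathbb Eu'|+1-\alpha\le1-\alpha Q(A).\end{aligned}$$

The probability of missing $A$ is therefore $\langle\mathbb I_{A^c},(\Pi\mathsf P\Pi)^{l-1}\mathbb I_{A^c}\rangle\le(1-\alpha Q(A))^l$.

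(e) The expression in the supremum is at most $0$ if $Q(A)\ge\epsilon$, and at most $\epsilon T$ otherwise. ∎

## B Lemmas for Section 4.2

The first lemma turns hitting into a comparison of integrals.

**Lemma 1.** *For every measurable $h:\mathcal C\to[0,1]$,*

$$\mathbb E\Big[\prod_{a\in S}(1-h(a))\cdot\exp\Big(T\int_{\mathcal C\setminus S}h\,dQ\Big)\Big]\le e^{\kappa(T)}.\tag{3}$$

*Consequently, for measurable $u:\mathcal C\to[0,1]$ and $\lambda,\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\int_{\mathcal C\setminus S}u\,dQ\le\frac{1+\lambda}{T}\sum_{a\in S}u(a)+\frac{2(\kappa(T)+\log(1/\delta))}{\lambda T}.\tag{4}$$

*Proof.* Choose a refining sequence of finite measurable partitions that separates points, such that $h$ varies by at most $2^{-n}$ on each cell of the $n$th partition. Let $h_n$ be the cellwise infimum of $h$.

Independently of $S$, form a random set $U$ by including each cell $I$ independently with probability $h_n(I)$. Conditioning on $U$ shows that

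$$\mathbb E\big[e^{TQ(U)}\mathbb I[S\cap U=\emptyset]\big]\le e^{\kappa(T)}.$$

Let $O_n$ be the union of the cells missed by $S$. Given $S$, the same random variable has expectation

$$\prod_{I\cap S\ne\emptyset}(1-h_n(I))\prod_{I\cap S=\emptyset}\big(1-h_n(I)+h_n(I)e^{TQ(I)}\big).$$

By convexity of the exponential, this is at least

$$\prod_{a\in S}(1-h(a))\exp\Big(T\int_{O_n}h_n\,dQ\Big).$$

Since $S$ is finite, $O_n\uparrow\mathcal C\setminus S$. Also $h_n\uparrow h$. Monotone convergence proves (3).

For (4), take $h=1-e^{-\lambda u}$, note that $h\ge\lambda u/(1+\lambda)$, and apply Markov's inequality. ∎

The second lemma approximates a random projection of any network by a sparse network with integer weights. The architecture of the sparse network is drawn without looking at the original network or at any data.

**Lemma 2.** *Let $\gamma_0\in(0,1]$ and $r\in\mathbb N$. There are an integer*

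$$N\le Crq^3\gamma_0^{-2}\log^2(2q/\gamma_0),$$

*a random variable $\omega$, and continuous maps $g_{\omega,\theta}:\mathbb R^d\to\mathbb R^r$ indexed by $\theta\in\mathbb Z^N$ and measurable in $\omega$. They depend only on $d,q,r,\gamma_0$ and have the following property.*

*For every network $f$ with all $\|W^j\|_F=1$, one can draw, jointly with $\omega$, a vector $\theta$ and an $r\times p$ matrix $\Xi$ with independent $\mathcal N(0,1/r)$ entries, such that*

$$\mathbb E\|\theta\|^2\le5N,\qquad\mathbb E\|g_{\omega,\theta}(x)-\Xi f(x)\|^2\le\gamma_0^2\quad\text{for all }\|x\|\le1.$$

*For $q=1$, one can take $N\le Cr\gamma_0^{-2}$.*

*Proof.* Put $K=4^J$ and $\alpha=4\sqrt{(J+1)/K}$, where $J$ is the least nonnegative integer with $q\alpha\le\gamma_0$. Then $J\le C\log(2q/\gamma_0)$ and $K\le Cq^2\gamma_0^{-2}\log(2q/\gamma_0)$.

**The architecture.** There are layers $0,\dots,q$.

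- Layer $0$ has $K$ nodes. Node $\nu$ has value $y_\nu=\langle G_\nu,x\rangle$, where the $G_\nu$ are independent standard Gaussian vectors.
- Each layer $1,\dots,q-1$ has $K4^{-a}$ nodes of *level* $a$, for $a=0,\dots,J$. A node of level $a$ has $49\cdot4^a$ ordered incoming edges.
- Layer $q$ has $r$ nodes, each with $49K$ incoming edges.

Every edge starts at an independently drawn node of the preceding layer. In layer $0$ this node is uniform. In a hidden layer, choose level $a$ with probability $2^{-a}/Z$, where $Z=\sum_{a=0}^J2^{-a}<2$, and then a uniform node of that level.

The variable $\omega$ consists of the Gaussian vectors and this wiring. The number of edges is

$$N=49K\big((q-1)(J+1)+r\big),$$

which obeys the stated bound.

The vector $\theta$ assigns an integer weight to each edge. The *signal* on an edge is its weight times the value of its starting node. At a hidden node $\nu$ of level $a$, let $m_i$ be the average of the first $49\cdot4^i$ incoming signals, for $i\le a$. The value of the node is

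$$y_\nu=\begin{cases}\sigma(m_0),&a=0,\\2^a\big(\sigma(m_a)-\sigma(m_{a-1})\big),&a\ge1.\end{cases}$$

An output node returns $r^{-1/2}$ times the average of its signals. This defines $g_{\omega,\theta}$.

**The weights.** Let $W^j_u$ be row $u$ of $W^j$. Each node $\nu$ of hidden layer $j$ independently draws a unit $u=u(\nu)$ with probability $\|W_u^j\|^2$. It receives a direction and a vector,

$$v^\nu=\frac{W_u^j}{\|W_u^j\|},\qquad\phi^\nu=\frac{Z\,\mathbf e_u}{\|W_u^j\|},$$

where $\mathbf e_u$ is a coordinate vector. In layer $0$, put $\phi^\nu=G_\nu$.

Output node $i$ receives the direction $(W^q)^\top\xi_i$, where the $\xi_i\sim\mathcal N(0,I_p)$ are independent. The rows of $\Xi$ are $\xi_i/\sqrt r$.

The weight of an edge from $\nu'$ to $\nu$ is an independent unbiased rounding of $\langle v^\nu,\phi^{\nu'}\rangle$ to an adjacent integer. Rounding adds at most $1/4$ to a second moment. Moreover, $\mathbb E\langle v,\phi^{\nu'}\rangle^2\le4\|v\|^2$ for fixed $v$, and $\mathbb E\|v^\nu\|^2=1$. Thus $\mathbb E\|\theta\|^2\le5N$.

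**The error.** Fix $\|x\|\le1$. Put $z_0=x$ and $z_j=\sigma(W^jz_{j-1})$, so that $\|z_j\|\le1$. Let $\mathscr F_j$ contain all the randomness of layers $0,\dots,j$ and their incoming edges.

For a fixed vector $v$, let $Y_j(v)$ be the signal on a fresh edge from layer $j$ to a node with direction $v$. Put $L_j(v)=\mathbb E[Y_j(v)\mid\mathscr F_j]$. We prove by induction that, for $0\le j<q$,

$$\mathbb EY_j(v)^2\le36\|v\|^2+\tfrac94,\qquad\|L_j(v)-\langle v,z_j\rangle\|_{L^2}\le\epsilon_j\|v\|,\tag{5}$$

where $\epsilon_j=(j+1)\alpha-K^{-1/2}\le1$.

For $j=0$, Gaussian moments give $\mathbb EY_0(v)^2\le3\|v\|^2+1/4$. The variable $L_0(v)$ is an average of $K$ independent copies of $\langle v,G\rangle\langle G,x\rangle$. It has mean $\langle v,x\rangle$ and variance at most $2\|v\|^2/K$, so (5) holds.

Now let $j\ge1$ and consider a node $\nu$ of layer $j$. Its unit $u$ is independent of $\mathscr F_{j-1}$. Given $u$ and $\mathscr F_{j-1}$, its signals are independent copies of $Y_{j-1}(v^\nu)$. Since $36+9/4\le49$, the induction hypothesis gives

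$$\mathbb E\big[(m_i-L_{j-1}(v^\nu))^2\mid u\big]\le4^{-i}.\tag{6}$$

Given $u$, the $L^2$ norm of $y_\nu$ is therefore at most $1+(1+\epsilon_{j-1})\le3$ at level $0$. At level $a\ge1$ it is at most $2^a(2^{-a}+2^{-a+1})=3$. Hence

$$\mathbb E[y_\nu^2\mid u]\le9.\tag{7}$$

As $\phi^\nu$ is a function of $u$, we get $\mathbb EY_j(v)^2\le9(4\|v\|^2+1/4)$. This is the first part of (5).

For the second part, write

$$L_j(v)=\sum_{a=0}^J2^{-a}\operatorname*{Avg}_{\nu\text{ of level }a}\Big[\frac{v_{u(\nu)}}{\|W^j_{u(\nu)}\|}\,y_\nu\Big].$$

The nodes of layer $j$ are independent given $\mathscr F_{j-1}$. By (7),

$$\mathbb E\operatorname{Var}(L_j(v)\mid\mathscr F_{j-1})\le\sum_{a=0}^J\frac{4^{-a}\cdot9\|v\|^2}{K4^{-a}}=\frac{9(J+1)\|v\|^2}{K}.$$

Given $u$ and $\mathscr F_{j-1}$, the law of $m_i$ does not depend on the level of the node. The conditional mean therefore telescopes:

$$\mathbb E[L_j(v)\mid\mathscr F_{j-1}]=\sum_uv_u\|W_u^j\|\;\mathbb E[\sigma(m_J)\mid\mathscr F_{j-1},u].$$

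By homogeneity of $\sigma$,

$$\langle v,z_j\rangle=\sum_uv_u\|W_u^j\|\;\sigma\big(\langle W_u^j/\|W_u^j\|,z_{j-1}\rangle\big).$$

Both sums run over the nonzero rows. By (5), (6) and the Lipschitz property of $\sigma$, their last factors differ by at most $K^{-1/2}+\epsilon_{j-1}$ in $L^2$. Also $\sum_u|v_u|\|W_u^j\|\le\|v\|$. Thus

$$\|L_j(v)-\langle v,z_j\rangle\|_{L^2}\le\Big(\epsilon_{j-1}+K^{-1/2}+3\sqrt{(J+1)/K}\Big)\|v\|\le\epsilon_j\|v\|,$$

which completes the induction.

The direction $v$ of output node $i$ is independent of $\mathscr F_{q-1}$ and has $\mathbb E\|v\|^2=1$. By (5), the average of its signals is within $K^{-1/2}+\epsilon_{q-1}=q\alpha\le\gamma_0$ in $L^2$ of $\langle v,z_{q-1}\rangle=\langle\xi_i,f(x)\rangle$. Averaging the squared errors over $i$ proves the approximation claim.

For $q=1$, the same calculation bounds the error by $(1+\sqrt2)/\sqrt K$. So $K=O(\gamma_0^{-2})$ suffices. ∎

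## C Proof of Theorem 1

By homogeneity, we may divide the inputs by $B$ and each weight matrix by its Frobenius norm. Then $\|f(x)\|\le1$ and $\gamma=1/R$. We first fix $R\in\{1,2,4,\dots\}$ and put

$$\beta=\frac\eta{20},\qquad r=\Big\lceil\frac{200}{\beta^2}\Big\rceil,\qquad\gamma_0=\frac\gamma{160},\qquad\lambda=\frac\eta3.$$

Let $N$ be given by Lemma 2, and let $L$ be the least odd integer with $L\ge3\log(8(l^2+T))$.

**Step 1: a finite description of the CDNV.** Let $\mathcal Z$ be a $10\gamma_0$-net of the ball of radius $11$ in $\mathbb R^{r+1}$, with $|\mathcal Z|\le(4/\gamma_0)^{r+1}$. For a map $g$ into $\mathbb R^r$, put

$$H_g(c)=\big(\mu_g(c),\sqrt{\operatorname{Var}_g(c)}\big).$$

Let $z_g(c)$ be the point of $\mathcal Z$ nearest to $H_g(c)$, with ties broken in a fixed order. For $z=(u,v)$ and $z'=(u',v')$ in $\mathbb R^r\times\mathbb R$, define

$$s(z,z')=\sqrt{\tfrac12(v^2+v'^2)},\qquad\Delta(z,z')=\|u-u'\|,$$

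$$U(z,z')=\Big(\frac{1+\beta}{1-\beta}\cdot\frac{s(z,z')+\gamma/4}{(\Delta(z,z')-\gamma/4)_+}\Big)^2.$$

Fix $f,c,c'$ and draw $g,\Xi$ as in Lemma 2. Splitting a function into its mean and its centered part shows that

$$\|H_g(c)-H_{\Xi f}(c)\|\le\|g-\Xi f\|_{L^2(P_c)}.$$

Also $\mathbb E\|H_{\Xi f}(c)\|^2\le1$. By Markov's inequality, each of the bounds

$$\|H_g(c)-H_{\Xi f}(c)\|\le10\gamma_0,\qquad\|H_{\Xi f}(c)\|\le10$$

fails with probability at most $0.01$. The same holds for $c'$.

For positive semidefinite $\Sigma$, the variable $\operatorname{tr}(\Xi\Sigma\Xi^\top)$ has mean $\operatorname{tr}\Sigma$ and variance at most $2(\operatorname{tr}\Sigma)^2/r$. Both $s_{\Xi f}^2$ and $\Delta_{\Xi f}^2$ have this form, with means $s_f^2$ and $\Delta_f^2$. By Chebyshev's inequality, each has relative error above $\beta$ with probability at most $0.01$.

With probability at least $0.94$, none of these six failures occurs. In that case, $z=z_g(c)$ and $z'=z_g(c')$ are within $20\gamma_0=\gamma/8$ of $H_{\Xi f}(c)$ and $H_{\Xi f}(c')$, respectively. Therefore

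$$|s(z,z')-s_f|\le\beta s_f+\gamma/4,\qquad|\Delta(z,z')-\Delta_f|\le\beta\Delta_f+\gamma/4.$$

It follows that

$$(1-\beta)s_f\le s(z,z')+\gamma/4\le(1+\beta)(s_f+\gamma),$$

$$(1-\beta)(\Delta_f-\gamma)_+\le(\Delta(z,z')-\gamma/4)_+\le(1+\beta)\Delta_f.$$

Since $((1+\beta)/(1-\beta))^4\le1+\eta$, we obtain $V_f\le U(z,z')\le(1+\eta)V_f^\gamma$.

Take $L$ independent sketches $g_i=g_{\omega_i,\theta_i}$. Write $\boldsymbol\omega=(\omega_i)$ and $\boldsymbol\theta=(\theta_i)$, and define

$$\tilde V_{\boldsymbol\omega,\boldsymbol\theta}(c,c')=\operatorname*{median}_{i\le L}U\big(z_{g_i}(c),z_{g_i}(c')\big).$$

By Hoeffding's inequality, for each fixed $f,c,c'$ the bounds

$$V_f(c,c')\le\tilde V_{\boldsymbol\omega,\boldsymbol\theta}(c,c')\le(1+\eta)V_f^\gamma(c,c')\tag{8}$$

fail with probability at most $e^{-L/3}\le1/(8(l^2+T))$.

**Step 2: coverage controls pairs.** Fix $\boldsymbol\omega$, and let

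$$\Theta=\{\boldsymbol\theta\in\mathbb Z^{NL}:\|\boldsymbol\theta\|^2\le40NL\}.$$

Then $|\Theta|\le e^{40NL}(\sum_{j\in\mathbb Z}e^{-j^2})^{NL}\le e^{41NL}$. Consider all relations

$$E=\{(c,c'):\tilde V_{\boldsymbol\omega,\boldsymbol\theta}(c,c')>t\},\qquad\boldsymbol\theta\in\Theta,\ t\ge0.$$

The function $U$ takes at most $|\mathcal Z|^2$ values on $\mathcal Z^2$, so there are at most $|\Theta|(|\mathcal Z|^2+1)$ such relations. The section $E_c=\{c':(c,c')\in E\}$ depends on $c$ only through $(z_{g_i}(c))_{i\le L}$. Each relation thus has at most $|\mathcal Z|^L$ sections. Put

$$n_0=2e^{41NL}(|\mathcal Z|^2+1)|\mathcal Z|^L,\qquad\varepsilon_0=\frac{2\big(\kappa(T)+\log(4Rn_0/\delta)\big)}{\lambda T},$$

$$\varphi_E(c)=Q(E_c\setminus\{c\}),\qquad u_E=(\varphi_E-\varepsilon_0-2/T)_+.$$

Apply (4) to the indicators of all sections and to all the functions $u_E$. These are at most $n_0$ functions, and none depends on $S$. With probability at least $1-\delta/(4R)$, each of them satisfies

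$$\int_{\mathcal C\setminus S}u\,dQ\le\frac{1+\lambda}T\sum_{a\in S}u(a)+\varepsilon_0.\tag{9}$$

Call this event $\mathcal G(\boldsymbol\omega,S)$. It is jointly measurable if we index the thresholds by the values of $U$, and the sections by all points of $\mathcal Z^L$.

Suppose that $\mathcal G$ holds, and let $a\in S$. Apply (9) to $E_a$ and add the masses of the points of $E_a\cap S$ other than $a$. The point $a$ contributes at most $2/T$ to the sum in (9), so

$$\varphi_E(a)\le(1+\lambda)\sum_{b\in S\setminus\{a\}}w_b\,\mathbb I_E(a,b)+\frac2T+\varepsilon_0.$$

Hence $u_E(a)\le(1+\lambda)\sum_{b\ne a}w_b\mathbb I_E(a,b)$. Now apply (9) to $u_E$ and add its integral over $S$. Since $(1+\lambda)^2\le1+\eta$,

$$\begin{aligned}\Pr[c\ne c',(c,c')\in E]=\int\varphi_E\,dQ&\le(1+\lambda)\sum_{a\in S}w_au_E(a)+2\varepsilon_0+\frac2T\\&\le(1+\eta)\operatorname{Avg}_S^T[\mathbb I_E]+2\varepsilon_0+\frac2T.\end{aligned}\tag{10}$$

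**Step 3: all networks at once.** Draw $\boldsymbol\omega$ independently of $S$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/(2R)$ the source satisfies

$$\Pr_{\boldsymbol\omega}[\mathcal G(\boldsymbol\omega,S)\text{ fails}]\le\tfrac12.\tag{11}$$

This condition does not involve a network. Fix a source satisfying it, and then fix any $f$. Draw the $L$ sketches of $f$. Each of the following fails with probability at most $1/8$:

1. $\boldsymbol\theta\in\Theta$, by Markov's inequality.
2. The bounds (8) hold for all source pairs, by a union bound.
3. The bounds (8) hold outside a set of $Q\otimes Q$-measure at most $1/T$, by Fubini's theorem and Markov's inequality.

The marginal law of $\boldsymbol\omega$ does not depend on $f$. Since $1/2+3/8<1$, some outcome satisfies all three conditions together with $\mathcal G(\boldsymbol\omega,S)$. For that outcome, (8) and (10) give, for every $t\ge0$,

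$$\Pr[c\ne c',V_f>t]\le(1+\eta)\operatorname{Avg}_S^T\Big[\mathbb I[(1+\eta)V_f^\gamma>t]\Big]+2\varepsilon_0+\frac3T.$$

This inequality no longer involves the sketches. It therefore holds for every $f$ whenever (11) holds.

We have

$$\log(4Rn_0)\le CL\big(N+r\log(2R)\big)\le C\eta^{-2}q^3R^2\log^2(2qR)\log(l+T),$$

and the factor $\log^2(2qR)$ is unnecessary for $q=1$. This gives the stated remainder.

The failure probabilities $\delta/(2R)$ sum to $\delta$ over $R=1,2,4,\dots$. For general $R$, round up to a power of two. This can only decrease $V_f^\gamma$, and it changes $\varepsilon(R)$ by at most a constant factor. ∎

For the finite-family version in Section 4.2, normalize by $M$, take $\omega_i=\Xi_i$ and $g_i=\Xi_if$, and replace $\Theta$ by $\mathcal F^*$. The rest of the proof is unchanged.

## D Analysis for Section 4.3

**Proof of Corollary 1.** Apply Theorem 1 with $\eta'=\eta/12$. We may assume $\eta^{-5}q^3R^2\le T$, since otherwise the claim is trivial. At threshold $t>0$, use

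$$R_t=\frac{R}{\eta'\min\{1,\sqrt t\}}.$$

The corresponding margin satisfies $\gamma\le\eta'\rho\min\{1,\sqrt t\}$. For a pair with $\Delta_f\ge\rho$,

$$\sqrt{V_f^\gamma}\le\frac{\sqrt{V_f}+\eta'\sqrt t}{1-\eta'}.$$

So $(1+\eta')V_f^\gamma>t$ implies $\sqrt{V_f}>(1-\tfrac52\eta')\sqrt t$, and hence $V_f>(1-5\eta')t$. For every source pair, the integral over $t\in(0,v)$ of the indicator in Theorem 1 is therefore at most $\bar V_f/(1-5\eta')$. The resulting coefficient is $(1+\eta')/(1-5\eta')\le1+\eta$.

For $t<1/T$, bound the target probability by $1$. For $t\ge1/T$, we have $\log(2qR_t)\le C\log(l+T)$, and

$$\int_{1/T}^vR_t^2\,dt\le C\eta^{-2}R^2(v+\log T).$$

Integrating $\varepsilon(R_t)$ over $[1/T,v]$ gives the stated remainder. ∎

**Proof of Corollary 2.** Regard $(c,Z)\in\mathcal C\times(\mathbb R^d)^m$ as a class whose distribution is the empirical distribution of $Z$. Let $\bar Q$ be the law of $(c,Z)$ with $c\sim Q$ and $Z\sim P_c^m$. It has no atoms. The new source is $\{(a,\tilde S_a):a\in S\}$.

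For a set $\bar A$ of such classes, put $h(c)=P_c^m\{Z:(c,Z)\in\bar A\}$. Since $Q(S)=0$, inequality (3) shows that $\bar A$ is missed with probability

$$\mathbb E\prod_{a\in S}(1-h(a))\le e^{\kappa(T)-T\bar Q(\bar A)}.$$

The coverage deficit has thus not increased. Corollary 1 with $\eta=v=1$ and $\rho=\Lambda$ gives

$$\mathbb E\min\{V_f(Z,Z'),1\}\le2\operatorname{Avg}_S^T[V_f(\tilde S_a,\tilde S_b)]+\frac{C\,\Gamma(R)}T,\tag{12}$$

where $Z,Z'$ are fresh datasets from two independent target classes.

Choose a test point $x$ and $n$ support points from $Z$ without replacement, and likewise $n$ support points from $Z'$. Given only the two classes, these points are independent draws from their class-conditional distributions. Let $\mu,\mu'$ be the feature means of $Z,Z'$, and let $\hat\mu,\hat\mu'$ be those of the support sets.

If $\|f(x)-\hat\mu'\|\le\|f(x)-\hat\mu\|$, the triangle inequality gives

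$$\|\mu-\mu'\|\le2\|f(x)-\mu\|+\|\hat\mu-\mu\|+\|\hat\mu'-\mu'\|.$$

Given $Z,Z'$, Jensen's and Minkowski's inequalities bound the $L^2$ norm of the right side by

$$3\sqrt{\operatorname{Var}_f(Z)}+\sqrt{\operatorname{Var}_f(Z')}\le\sqrt{20}\,s_f(Z,Z').$$

By Markov's inequality, the conditional probability of this pairwise error is at most $20\min\{V_f(Z,Z'),1\}$. A union bound over the $k-1$ competing classes, together with (12), finishes the proof. ∎

## E Analysis for Section 4.4

For $y\in\{\pm1\}^D$, a *$\tau$-correlated copy* $u$ of $y$ has independent coordinates with $\Pr[u_i=y_i]=(1+\tau)/2$. Write $\mathsf T_\tau h(y)=\mathbb Eh(u)$.

We use the reverse hypercontractive inequality (Borell, 1982; see also Mossel et al., 2006). If $h\ge0$ is not identically zero, $s>0$, $0<p_0<1$ and $0\le\tau\le\sqrt{(1-p_0)/(1+s)}$, then, under the uniform measure,

$$\mathbb E\big[(\mathsf T_\tau h)^{-s}\big]\le\big(\mathbb Eh^{p_0}\big)^{-s/p_0}.\tag{13}$$

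Weakly correlated strings are also the hard instances for the gap-Hamming problem (Chakrabarti and Regev, 2012).

**Proof of Theorem 2.** Put

$$r=\frac{R^2}{4096},\qquad\tau=\frac1{2\sqrt r},\qquad D'=\lceil32\log l\rceil,\qquad l_1=\lfloor l/2\rfloor,$$

$$T_0=\frac r2\log\frac{l_1}r,\qquad\epsilon=\min\{1,T_0/T\}.$$

For large $C_0$, we have $r\ge1$ and $D'\le R^2/8$. Since $R^2\le l$, we also have $l_1/r\ge el/R^2\ge e$. The dimension $D$ is chosen below.

*Classes.* A class is a tuple $(b,u,a,\iota)\in\{0,1\}\times\{\pm1\}^D\times\{\pm1\}^{D'}\times[0,1]$. Its distribution is uniform on the two points

$$\Big(a/\sqrt{D'},\ \pm b\,(\tau,-u/\sqrt D)\Big),$$

so we may take $B=2$. Let $Q_b$ be uniform on the classes with first coordinate $b$, and let $Q=(1-\epsilon)Q_0+\epsilon Q_1$.

*Source.* Draw a uniform $y\in\{\pm1\}^D$. Given $y$, draw $l_1$ independent classes with $b=1$, with $u$ a $\tau$-correlated copy of $y$, and with $a,\iota$ uniform. Draw the other $l-l_1$ classes independently from $Q_0$.

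*Coverage.* Fix $A$. Let $h(u)\in[0,1]$ be the measure of its section at $(1,u)$, and put $\alpha=\mathbb Eh=Q_1(A)$. We claim that the first $l_1$ classes miss $A$ with probability

$$\mathbb E_y(1-\mathsf T_\tau h(y))^{l_1}\le e^{1-T_0\alpha}.\tag{14}$$

This is trivial if $\alpha\le1/T_0$. Otherwise put $s=\alpha r$ and $p_0=1-\tau^2(1+s)\in[1/2,1)$. For $x\in(0,1]$,

$$(1-x)^{l_1}\le e^{-l_1x}\le\Big(\frac{s}{el_1x}\Big)^s.$$

By (13) and $h^{p_0}\ge h$, the left side of (14) is at most

$$\Big(\frac r{el_1}\,\alpha^{1-1/p_0}\Big)^{\alpha r}.$$

Now $1/p_0-1\le2\tau^2(1+s)=1/(2r)+\alpha/2$. We have $\alpha^{-\alpha/2}\le e^{1/(2e)}$. Since $1/\alpha<T_0\le l_1$, we also have

$$\alpha^{-1/(2r)}\le r^{1/(2r)}(l_1/r)^{1/(2r)}\le e^{1/(2e)}(l_1/r)^{1/2}.$$

The left side of (14) is therefore at most $(r/l_1)^{\alpha r/2}=e^{-T_0\alpha}$, which proves the claim. The whole source misses $A$ with probability at most

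$$\exp\big(1-T_0Q_1(A)-\tfrac l2Q_0(A)\big)\le e^{1-TQ(A)}.$$

Hence $\kappa(T)\le1$.

*The feature map.* For $(x_1,x_2,x_3)\in\mathbb R^{D'}\times\mathbb R\times\mathbb R^D$, let

$$f(x_1,x_2,x_3)=\Big(x_1,\ \frac8\tau\big(x_2+\langle y,x_3\rangle/\sqrt D\big)\Big).$$

Then $M(f)=2\sqrt{D'+512r}\le R$, and

$$\mu_f(c)=(a/\sqrt{D'},0),\qquad\operatorname{Var}_f(c)=64\,b\Big(1-\frac{\langle y,u\rangle}{\tau D}\Big)^2.$$

Two independent uniform strings in $\{\pm1\}^{D'}$ differ in fewer than $D'/4$ places with probability at most $e^{-D'/8}\le l^{-4}$. So with probability at least $3/4$, all source means are at least $1$ apart. By the law of large numbers, for large $D$ all source variances are at most $\zeta$ with probability at least $3/4$. Both events hold with probability at least $1/2$.

For large $D$ and every $y$, a class drawn from $Q_1$ has $|\langle y,u\rangle|\le\tau D/2$ with probability at least $1/2$. Its variance is then at least $16$. Since $\Delta_f\le2$ for all pairs, its CDNV with any other class is at least $2$. Thus $\Pr[V_f>1]\ge\epsilon/2$. Finally, $T_0\ge R^2\log(el/R^2)/8192$. ∎

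**Proof of Proposition 2.** Let $D'=\lceil32\log|\mathcal C|\rceil$. The estimate for random strings above gives $a_c\in\{\pm1\}^{D'}$, $c\in\mathcal C$, with $1\le\|a_c-a_{c'}\|/\sqrt{D'}\le2$ for all $c\ne c'$.

Let $P_c$ be uniform on $(a_c/\sqrt{D'},\pm4\,\mathbb I_A(c))$, and let $f$ be the identity. Then $M(f)\le\sqrt{17(D'+1)}$ and $\operatorname{Var}_f(c)=16\,\mathbb I_A(c)$. The claims follow. ∎

**The atom weights are needed.** Take exactly $l$ classes with orthonormal feature means. Two of them have variance $2$ and mass $(1-\zeta)/2$ each. The others have variance $0$ and share the mass $\zeta$.

A source of $l$ distinct classes contains all of them, and its unweighted average CDNV is $2/l$. The expected CDNV of two distinct target classes tends to $1$ as $\zeta\to0$. This example has one feature map, bounded features and constant separation. An unweighted bound with an $O(l^{-1/2})$ remainder therefore fails for general $Q$ under conditioning on distinctness.

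**The Rademacher term cannot be retained.** Let $Q$ be uniform on the affine plane over a field of size $n\ge l^2e^{2l}$. Let the source be $l$ independent uniform points on a uniformly random line.

Two distinct random points of that line form a uniform pair of distinct points of the plane. So the fraction of the line inside a fixed set $A$ has mean $Q(A)$ and variance at most $1/n$. Since $x\mapsto(1-x)^l$ is $l$-Lipschitz on $[0,1]$, the set $A$ is missed with probability at most

$$(1-Q(A))^l+l/\sqrt n\le2e^{-lQ(A)}.$$

Thus $\kappa(l)\le\log2$.

For each line, take a feature map with variance $0$ on the line and variance $2$ off it. Let all these maps have the same orthonormal class means. On any $l$ classes, they give at most $l^2$ patterns of means and variances. Their unnormalized Rademacher complexity is therefore $O(\sqrt{l\log l})$, and the remainder of Galanti et al. (2022a) tends to zero. Yet the map of the sampled line has CDNV $0$ on the source and CDNV $1$ on all but an $O(1/n)$ fraction of the target pairs.
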